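\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Id}{\mathbf I}
\newcommand{\Pj}{\mathbf P}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{\bf A Short Proof of the Oracle Property of Cross-Semantic Transfer Learning}
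\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-Semantic Transfer Learning (CSTL), introduced by Jiang, Jiang and Jin, penalizes the difference between every target coefficient and every source coefficient of two sparse high-dimensional regressions. Its main theorem says that the estimator equals the oracle least-squares fit with high probability. We give a short, self-contained proof. Averaging within groups of equal coefficients reduces the theorem to two bounds on the score at the oracle, and these follow from Markov's inequality and the form of the Gaussian density. No subgradient, matrix inverse or lower eigenvalue bound is used. The proof yields explicit constants and lowers the required sparsity penalty by a factor of order $\sqrt d$ when both dimensions are of order $d$. An example shows that the new requirement is sharp. It also shows that the original one can fail outside the high-dimensional setting.
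\end{abstract}

\noindent{\it Keywords:} Transfer Learning, Oracle Property, Fusion Penalty, Exact Penalization

\section{Introduction}

Transfer learning uses a large source sample to improve estimation in a target population with few observations. In high-dimensional linear regression, \citet{bastani} and \citet{li} showed how to do this when the two coefficient vectors are close. \citet{he} allowed transferability to vary from feature to feature, and \citet{zheng} treat sources that observe only some of the target features. All of these methods match covariates by their meaning.

\citet{jiang} removed this requirement. Their method, Cross-Semantic Transfer Learning (CSTL), places a weighted fusion penalty on all target--source pairs of coefficients. Their Theorems 1 and 2 state that, with ideal and with data-driven weights respectively, CSTL returns the oracle estimator with high probability. The proofs are deferred to a supplement that is not part of the arXiv version. We have not seen that supplement and know of no other proof, so our point of comparison is the standard route to such results.

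That route is due to \citet{fxz}, building on \citet{zouli}. One first checks that the estimated weights behave like the ideal ones, and then bounds the gradient of the loss at the oracle. \citet{he} obtained the corresponding theorems for transfer between aligned features. CSTL presents two further difficulties. First, its penalty is not separable. A common remedy is to construct a subgradient for every fused pair, as \citet{sun} do for convex clustering. Second, shared coefficients carry the noise of each domain into the residuals of the other. A direct union bound therefore pairs the larger dimension with the smaller sample size, and does not in general give the stated rate.

We keep the outline of \citet{fxz} and resolve each difficulty with one elementary lemma. The paper makes three contributions.

\begin{itemize}
\item[(i)] An Averaging Inequality: The fusion penalty controls the $\ell_1$ distance from a vector to its groupwise average. The oracle property then follows by expanding a square. The closed form of the oracle, its matching matrices and the optimality system of the penalized problem are not needed.
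\item[(ii)] A Score Bound for Unequal Domains: We show that few coordinates of the score can be large, and deduce from the decay of the Gaussian density that, with high probability, none is twice as large. This gives the stated rate for the fusion parameter for all dimensions and sample sizes.
\item[(iii)] A Sharp Sparsity Parameter: The sparsity penalty has to dominate only one Gaussian variable, which determines its correct order. This implies both theorems of \citet{jiang} in their sparse high-dimensional setting. If their statements are read as covering arbitrary dimensions and sample sizes, they are false, and we give a counterexample.
\end{itemize}

Several ingredients are borrowed. Replacing a constraint by a nonsmooth penalty that dominates the distance to the feasible set is the exact penalization of Eremin and Zangwill; see \citet{burke}. Comparison with a groupwise average appears in the analyses of fusion penalties by \citet{ke} and \citet{ma}. Counting large correlations through a sparse operator norm is the usual way to bound the size of a Lasso model \citep{bickel,belloni}. Our Gaussian comparison is a one-dimensional relative of the inequality of \citet{anderson}. None of these results is invoked in the proofs.

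Section 2 sets up the model, and Section 3 recalls the estimator. Section 4 states the results. Complete proofs follow in the Supplementary Material at the end of the paper.

\section{Preliminaries}

\subsection{Problem Setup}

We observe independent target and source samples from the models
\[
\Y^{(t)}=\X^{(t)}\bbeta^*+\beps^{(t)},\qquad
\Y^{(s)}=\X^{(s)}\btheta^*+\beps^{(s)},
\]
where $\X^{(k)}\in\mathbb R^{n_k\times d_k}$ and $d_k\ge2$ for $k\in\{t,s\}$. Let $q_t$ and $q_s$ be the numbers of zero entries of $\bbeta^*$ and $\btheta^*$. Both vectors are sparse in the model of \citet{jiang}; our standing assumption is only that $q_t,q_s\ge1$. The two models combine into $\Y=\X\bet^*+\beps$, where
\[
\X=\begin{pmatrix}\X^{(t)}/\sqrt{n_t}&\mathbf 0\\ \mathbf 0&\X^{(s)}/\sqrt{n_s}\end{pmatrix},\qquad
\bet^*=\begin{pmatrix}\bbeta^*\\ \btheta^*\end{pmatrix},\qquad
\beps=\begin{pmatrix}\beps^{(t)}/\sqrt{n_t}\\ \beps^{(s)}/\sqrt{n_s}\end{pmatrix}.
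\]

\subsection{Notation}

We regard the target and source indices as disjoint. The letter $j$ denotes a target index, $l$ a source index, and $i$ either. Let $\mathcal A_t=\{j:\beta_j^*\ne0\}$ and $\mathcal B=\{(j,l):\beta_j^*=\theta_l^*\}$. For $\bu\in\mathbb R^{d_t+d_s}$, put
\[
H(\bu)=\sum_{j\notin\mathcal A_t}|u_j|,\qquad
F(\bu)=\sum_{(j,l)\in\mathcal B}|u_j-u_l|.
\]
The set $V=\{\bu:H(\bu)=F(\bu)=0\}$ is a linear subspace containing $\bet^*$. Let $\be=\be_t+\be_s$ be the indicator vector of the zero entries of $\bet^*$, split into its target and source parts.

\medskip
\noindent\textbf{Toy Example.} If $\bbeta^*=(1,1,0)^\top$ and $\btheta^*=(0,1,0,5)^\top$, then $V$ consists of the vectors $(x,x,0;\,0,x,0,y)^\top$, and $\be=(0,0,1;\,1,0,1,0)^\top$. Note that $F(\be)=0$. Modulo $V$, this is the only direction that the fusion penalty does not control.
\medskip

Write $n_{\min}=\min_k n_k$, $d_{\min}=\min_k d_k$ and $d_{\max}=\max_k d_k$. Our results are stated in terms of the rates
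\[
\tau_k=\sqrt{\frac{\log d_k}{n_k}},\qquad
\tau=\max\{\tau_t,\tau_s\},\qquad
\mu=\frac1{q_t}\sqrt{\frac{(q_t+q_s)\log d_{\min}}{n_{\min}}}.
\]

\section{Method}

The CSTL estimator of \citet{jiang} minimizes, over $\bet=(\bbeta^\top,\btheta^\top)^\top$,
\begin{equation}\label{eq:cstl}
\|\Y-\X\bet\|_2^2+\lambda_0\sum_j w_j|\beta_j|+\lambda_1\sum_{j,l}w_{j,l}|\beta_j-\theta_l|.
\end{equation}

\subsection{Ideal Weights and the Oracle Score}

The ideal weights are $w_j=\mathbb I(j\notin\mathcal A_t)$ and $w_{j,l}=\mathbb I((j,l)\in\mathcal B)$. They turn \eqref{eq:cstl} into
\[
Q(\bet)=\|\Y-\X\bet\|_2^2+\lambda_0H(\bet)+\lambda_1F(\bet).
\]
An \emph{oracle estimator} $\hat\bet_{\rm ora}$ is a minimizer of $\|\Y-\X\bet\|_2^2$ over $V$. Let $\Pj$ be the orthogonal projection onto $\X V$. Since $\bet^*\in V$, every oracle estimator has residual $(\Id-\Pj)\beps$. We define the \emph{oracle score}
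\[
\bz=\X^\top(\Id-\Pj)\beps,
\]
which is orthogonal to $V$. Translation by an element of $V$ changes neither $H$ nor $F$. Hence, for every $\bu$,
\begin{equation}\label{eq:expand}
Q(\hat\bet_{\rm ora}+\bu)-Q(\hat\bet_{\rm ora})
=\|\X\bu\|_2^2-2\bz^\top\bu+\lambda_0H(\bu)+\lambda_1F(\bu).
\end{equation}
It remains to show that the two penalties dominate the linear term.

\subsection{Data-driven Weights}

Given initial estimators $\hat\bbeta_{\rm init}$ and $\hat\btheta_{\rm init}$, such as separate Lasso fits, the data-driven weights are
\begin{equation}\label{eq:weights}
\hat w_j=\lambda_0^{-1}p'_{\lambda_0}\bigl(|\hat\beta_{{\rm init},j}|\bigr),\qquad
\hat w_{j,l}=\lambda_1^{-1}p'_{\lambda_1}\bigl(|\hat\beta_{{\rm init},j}-\hat\theta_{{\rm init},l}|\bigr).
\end{equation}
Here $p_\lambda$ is the SCAD penalty \citep{fanli} with parameter $a>2$, and $p'_\lambda(0)$ is the right derivative. We use only that $p'_\lambda=\lambda$ on $[0,\lambda]$ and $p'_\lambda=0$ on $[a\lambda,\infty)$.

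\section{Theoretical results}

\subsection{Conditions}

\begin{condition}[Design matrix]\label{c1}
There are constants $K,b>0$ such that, for each $k$, $\log d_k\le bn_k$ and the rows $\bx$ of $\X^{(k)}$ are independent with $\EE\exp\{(\bx^\top\bv)^2/K^2\}\le2$ for all unit vectors $\bv$.
\end{condition}

\begin{condition}[Noise variable]\label{c2}
There is a constant $\sigma>0$ such that, for each $k$, $\beps^{(k)}\sim N(\mathbf 0,\sigma_k^2\Id)$ with $\sigma_k\le\sigma$, independently of the design.
\end{condition}

\begin{condition}[Minimum signal strength]\label{c3}
We have $|\beta_j^*|\ge3a\lambda_0/2$ for $j\in\mathcal A_t$, and $|\beta_j^*-\theta_l^*|\ge3a\lambda_1/2$ for $(j,l)\notin\mathcal B$.
\end{condition}

These are the conditions of \citet{jiang}, with names given to the sub-Gaussian constant and to the constant in $n_k\gtrsim\log d_k$. They also require centered rows and a lower bound on the covariance eigenvalues, which we do not need. Throughout, let
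\[
C=100K\sigma(1+b).
\]

\subsection{Main Theorems}

\begin{theorem}[Ideal weights]\label{t1}
Under Conditions \ref{c1}--\ref{c2}, there is an event $\mathcal E$ of probability at least $1-4(d_t^{-1}+d_s^{-1})$ on which the following holds. For all
\begin{equation}\label{eq:lambda}
\lambda_0\ge C\mu,\qquad\lambda_1\ge C\tau,
\end{equation}
the minimizers of \eqref{eq:cstl} with the ideal weights are exactly the oracle estimators.
\end{theorem}

\begin{theorem}[Data-driven weights]\label{t2}
Assume Conditions \ref{c1}--\ref{c3} and \eqref{eq:lambda}. On the same event $\mathcal E$, whenever
\begin{equation}\label{eq:init}
\|\hat\bbeta_{\rm init}-\bbeta^*\|_\infty\le\frac{\lambda_0}2,\qquad
\max_{j,l}\bigl|(\hat\beta_{{\rm init},j}-\hat\theta_{{\rm init},l})-(\beta_j^*-\theta_l^*)\bigr|\le\frac{\lambda_1}2,
\end{equation}
the minimizers of \eqref{eq:cstl} with the weights \eqref{eq:weights} are exactly the oracle estimators.
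\end{theorem}

\textbf{Remark 1.} In particular, the CSTL solution is unique whenever the oracle is. The event $\mathcal E$ depends on neither the tuning parameters nor the initial estimators, so both may be computed from the same data.

\medskip
\citet{jiang} impose the same bounds on $\lambda_1$ and on the initial estimators. For $\lambda_0$ they use the rate
\[
\bar\mu=\sqrt{\frac{\log d_t}{n_t}}+\frac{d_s}{d_t}\sqrt{\frac{\log d_s}{n_s}}.
\]
They do not quantify sparsity. We take it in the weak sense $|\mathcal A_t|\le d_t/2$; any other fixed fraction below one changes only a constant.

\begin{corollary}[Theorems 1 and 2 of \citealp{jiang}]\label{cor}
Let $|\mathcal A_t|\le d_t/2$. Suppose that the problem is high-dimensional, meaning $d_k\ge n_k$ for both $k$, or more generally that
\begin{equation}\label{eq:size}
d_{\max}/n_{\min}\le\max_k\, d_k^2/n_k.
\end{equation}
Then Theorems \ref{t1} and \ref{t2} hold with \eqref{eq:lambda} replaced by $\lambda_0\ge3C\bar\mu$ and $\lambda_1\ge C\tau$.
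\end{corollary}

\textbf{Remark 2.} In the notation of \citet{jiang}, the constants are $C_1=\widetilde C_2=3C$, $C_1'=C_2'=C$, $c_1=4$ and $c_2=1$. Inequality \eqref{eq:size} also holds for arbitrary sample sizes if $d_{\max}\le d_{\min}^2$. For sparse targets with $d_s\asymp d_t$ we have $\mu\asymp\bar\mu/\sqrt{d_t}$, so Theorem \ref{t1} allows a much smaller $\lambda_0$ than the original statement.

\medskip
The next result is not needed for the proofs of the theorems. It shows that $\mu$ cannot be improved, and that a restriction such as \eqref{eq:size} is unavoidable for $\bar\mu$.

\begin{proposition}[Sharpness]\label{prop}
Let $n_t,n_s\ge1$ and $d_t,d_s\ge2$ be arbitrary, let $\bbeta^*$ and $\btheta^*$ both have the form $(1,0,\dots,0)^\top$, and let $\sigma_t=\sigma_s=1$. There are designs with i.i.d.\ centered rows, an absolute sub-Gaussian constant $K$ and covariance eigenvalues in $[1/6,6]$ such that, for all fixed $\lambda_0,\lambda_1>0$,
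\[
\PP(\hat\bet_{\rm ora}\text{ minimizes }Q)\le
\PP\Bigl(|Z|\le\frac{\lambda_0}{\mu}\sqrt{\log d_{\min}}\Bigr),\qquad Z\sim N(0,1).
\]
\end{proposition}

\textbf{Remark 3.} Take $n_t=d_t=D$, $d_s=D^3$ and $n_s=D^5$ with $D\to\infty$, so that the source is not high-dimensional. Then $\bar\mu\asymp\sqrt{(\log D)/D}$ and $\mu\asymp\sqrt{\log D}$. If $\lambda_0$ is any fixed multiple of $\bar\mu$, the probability of recovering the oracle tends to zero. Thus the original Theorem 1 does not extend to arbitrary sizes. Section S4 draws the same conclusion for the original Theorem 2.

\medskip
\textbf{Remark 4.} No valid range of sizes is lost by using $\mu$. Suppose that the original Theorem 1 holds for all sparse models along some sequence of sizes with $d_{\min}\to\infty$. Its failure probability is polynomially small in $d_{\min}$, so Proposition \ref{prop} forces $\mu\lesssim\bar\mu$ in the model above. For any other model with $|\mathcal A_t|\le d_t/2$, the value of $\mu$ is at most twice as large. Theorems \ref{t1} and \ref{t2} therefore imply both original statements along that sequence.

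\section*{Supplementary Material}

Sections S1--S3 prove the theorems and the corollary, and Section S4 proves Proposition \ref{prop}. Put $M=2K\sqrt{1+b}$ and $R=2\sigma\sqrt{1+b}$, so that $C=25MR$.

\subsection*{S1\quad The Averaging Inequality}

\begin{lemma}\label{l1}
For every $\bu$, \ $|\bz^\top\bu|\le3\|\bz\|_\infty F(\bu)+q_t^{-1}|\bz^\top\be|\,H(\bu)$.
\end{lemma}

\begin{proof}
Consider a value that occurs in both $\bbeta^*$ and $\btheta^*$. Let $J$ and $L$ be the sets of target and source indices where it occurs, and let $c$ be the mean of $\bu$ over $J$. For each $l\in L$, the triangle inequality gives
\[
|J|\,|u_l-c|\le\sum_{j\in J}|u_j-u_l|,
\qquad\text{and hence}\qquad
\sum_{j\in J}|u_j-c|\le2\sum_{j\in J}|u_j-u_l|.
\]
Sum the first bound over all $l\in L$ and use the second for a single $l$. This yields
\[
\sum_{i\in J\cup L}|u_i-c|\le3\sum_{(j,l)\in J\times L}|u_j-u_l|.
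\]
Define $\bar\bu$ to equal the corresponding $c$ on each such group $J\cup L$, and to equal $\bu$ elsewhere. The sets $J\times L$ partition $\mathcal B$, so $\|\bu-\bar\bu\|_1\le3F(\bu)$.

Let $c_0$ be the mean belonging to the value zero. Then $|c_0|\le H(\bu)/q_t$ and $\bar\bu-c_0\be\in V$. Since $\bz\perp V$, we have $\bz^\top\bu=\bz^\top(\bu-\bar\bu)+c_0\,\bz^\top\be$, and the lemma follows.
\end{proof}

\subsection*{S2\quad The Score Bound}

\begin{lemma}\label{l2}
Under Conditions \ref{c1}--\ref{c2}, the event
\[
\mathcal E=\bigl\{\,q_t^{-1}|\bz^\top\be|\le MR\mu,\quad\|\bz\|_\infty\le4MR\tau\,\bigr\}
\]
has probability at least $1-4(d_t^{-1}+d_s^{-1})$.
\end{lemma}

A union bound over the coordinates would give $\|\bz\|_\infty\lesssim\sqrt{(\log d_{\max})/n_{\min}}$, which has the right order when $\log d_t\asymp\log d_s$. Steps 3 and 4 below replace it in order to cover all dimensions.

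\begin{proof}
If $W_1,W_2,\dots$ are at most $n_k$ independent variables with $\EE\exp(W_i^2/\kappa^2)\le2$, then Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP\Bigl(n_k^{-1}\sum_iW_i^2>x\kappa^2\Bigr)\le2^{n_k}e^{-xn_k}\le e^{-(x-1)n_k}.
\end{equation}

\emph{Step 1: the design.} Let $m_k=\lceil n_k/\log d_k\rceil$. Let $S_k$ consist of $\be_k$ and all nonzero $\{0,\pm1\}$-vectors supported on at most $m_k$ coordinates of domain $k$. Then
\[
|S_k|\le(2d_k+1)^{m_k}\le d_k^{3m_k}\le e^{3(1+b)n_k}.
\]
Apply \eqref{eq:markov} with $\kappa=K\|\bv\|_2$ and $x=4(1+b)$, and take a union bound. Except with probability $e^{-bn_k}\le d_k^{-1}$,
\begin{equation}\label{eq:design}
\|\X\bv\|_2\le M\|\bv\|_2\qquad\text{for all }\bv\in S_k.
\end{equation}
From now on we condition on a design satisfying \eqref{eq:design} for both $k$. In particular, every column of $\X$ has norm at most $M$.

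\medskip
\emph{Step 2: the direction $\be$.} The variable $\bz^\top\be=\beps^\top(\Id-\Pj)\X\be$ is centered Gaussian. Since $\X\be_t\perp\X\be_s$, its variance is at most $\sigma^2\|\X\be\|_2^2/n_{\min}\le\sigma^2M^2(q_t+q_s)/n_{\min}$. As $R\ge2\sigma$,
\[
\PP\bigl(|\bz^\top\be|>MR\,q_t\mu\bigr)\le2d_{\min}^{-2}\le d_{\min}^{-1}.
\]

\emph{Step 3: few coordinates are large.} Put $h=MR\tau$. We claim that
\begin{equation}\label{eq:count}
\#\{i:|(\X^\top\br)_i|>h\}\le2M^2\|\br\|_2^2/h^2\qquad\text{whenever }\|\br\|_2\le R.
\end{equation}
Take any $m$ such coordinates in domain $k$, with $1\le m\le m_k$, and let $\bv\in S_k$ record their signs. Then $mh<\br^\top\X\bv\le M\sqrt m\,\|\br\|_2$, so
\[
m<M^2\|\br\|_2^2/h^2\le\tau^{-2}\le m_k.
\]
Thus $m=m_k$ is impossible. Domain $k$ therefore has fewer than $m_k$ such coordinates, and the display applies to their total number. Adding the two domains gives \eqref{eq:count}.

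\medskip
\emph{Step 4: none is twice as large.} Let $\bg_k$ be the projection of $\beps$ onto the span of the columns of $\X$ from domain $k$. The two spans are orthogonal, and their sum contains the range of $\Pj$. Hence $\bz=\X^\top(\Id-\Pj)(\bg_t+\bg_s)$. Fix $k$ and write
\[
\by=\X^\top(\Id-\Pj)\bg_k,\qquad G=\{\|\bg_k\|_2\le R\},\qquad\nu=M^2\sigma^2/n_k.
\]
Note that $h^2/\nu\ge4\log d_k\ge2$. The vector $\bg_k$ is a spherical Gaussian with coordinate variance $\sigma_k^2/n_k$ in a space of dimension at most $\min(n_k,d_k)$. So each $y_i$ is centered Gaussian with variance at most $\nu$, and \eqref{eq:markov} with $\kappa=2\sigma$ and $x=1+b$ gives $\PP(G^c)\le d_k^{-1}$. On $G$ we may apply \eqref{eq:count} to $\br=(\Id-\Pj)\bg_k$. Taking expectations,
\begin{equation}\label{eq:few}
\sum_i\PP(|y_i|>h,\ G)\le2M^2\,\EE\|\bg_k\|_2^2/h^2\le2d_k\nu/h^2\le d_k.
\end{equation}

Fix $i$ with $y_i$ of positive variance. Then $y_i$ is a multiple of the coordinate of $\bg_k$ in one direction. Condition on the orthogonal component of $\bg_k$, which is independent of $y_i$. The event $G$ becomes either empty or of the form $\{|y_i|\le c\}$. For $x\ge0$, the density $\varphi$ of $y_i$ satisfies
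\[
\varphi(x+h)\le e^{-h^2/(2\nu)}\varphi(x)\le d_k^{-2}\varphi(x).
\]
Shifting the interval $(2h,c]$ down by $h$ places it inside $(h,c]$. By symmetry, it follows that
\[
\PP(|y_i|>2h,\ G)\le d_k^{-2}\,\PP(|y_i|>h,\ G).
\]
Summing over $i$ and using \eqref{eq:few} gives $\PP(\|\by\|_\infty>2h)\le\PP(G^c)+d_k^{-1}\le2d_k^{-1}$. Therefore $\|\bz\|_\infty\le4h$ except with probability $2(d_t^{-1}+d_s^{-1})$. Adding the failure probabilities from Steps 1 and 2 completes the proof.
\end{proof}

\subsection*{S3\quad Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\hat\bet_{\rm ora}$ be any oracle estimator. On the event $\mathcal E$ of Lemma \ref{l2}, identity \eqref{eq:expand} and Lemma \ref{l1} give, for every $\bu$,
\begin{equation}\label{eq:final}
Q(\hat\bet_{\rm ora}+\bu)-Q(\hat\bet_{\rm ora})
\ge\|\X\bu\|_2^2+(\lambda_0-2MR\mu)H(\bu)+(\lambda_1-24MR\tau)F(\bu).
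\end{equation}
Both coefficients are positive by \eqref{eq:lambda}, so $\hat\bet_{\rm ora}$ minimizes $Q$. If $\hat\bet_{\rm ora}+\bu$ is also a minimizer, all three terms on the right vanish. Then $\bu\in V$ and $\X\bu=\mathbf 0$, so $\hat\bet_{\rm ora}+\bu$ is an oracle estimator.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
If $j\notin\mathcal A_t$, then \eqref{eq:init} gives $|\hat\beta_{{\rm init},j}|\le\lambda_0/2$, so $\hat w_j=1$. If $j\in\mathcal A_t$, then \eqref{eq:init} and Condition \ref{c3} give $|\hat\beta_{{\rm init},j}|\ge(3a-1)\lambda_0/2>a\lambda_0$, so $\hat w_j=0$. The same two comparisons for the differences, with $\lambda_1$ in place of $\lambda_0$, give $\hat w_{j,l}=\mathbb I((j,l)\in\mathcal B)$. The weights are therefore ideal, and Theorem \ref{t1} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $d_k\ge n_k$ for both $k$, the right side of \eqref{eq:size} is at least $d_{\max}$, so \eqref{eq:size} holds. From $q_t\ge d_t/2$ and \eqref{eq:size},
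\[
\mu\le\frac2{d_t}\sqrt{\frac{2d_{\max}\log d_{\min}}{n_{\min}}}
\le\frac{2\sqrt2}{d_t}\max_k d_k\tau_k\le3\bar\mu.\qedhere
\]
\end{proof}

\subsection*{S4\quad Proof of Sharpness}

\begin{proof}[Proof of Proposition \ref{prop}]
In domain $k$, choose an orthonormal basis that starts with the first coordinate vector and $\be_k/\sqrt{q_k}$. In this basis, let each row of $\X^{(k)}$ be an independent copy of
\[
\bigl(\zeta_1,\ \pm(2\zeta_1+\zeta_2),\ \zeta_3,\dots,\zeta_{d_k}\bigr),
\]
where the $\zeta_i$ are independent uniform signs. We take $+$ for the target and $-$ for the source. The covariance eigenvalues lie in $\{1,3\pm2\sqrt2\}\subset[1/6,6]$. Each row is the image of a sign vector under a linear map of norm at most $\sqrt6$, so it is sub-Gaussian with an absolute constant.

Let $\bx_t$ and $\bx_s$ be the first target column and the first source column of $\X$. They are unit vectors supported on different blocks of rows. Since $\zeta_1(2\zeta_1+\zeta_2)\ge1$,
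\[
\bx_t^\top\X\be\ge\sqrt{q_t},\qquad\bx_s^\top\X\be\le-\sqrt{q_s}.
\]
Here $V$ is spanned by $\bet^*$, so the oracle is unique and $\Pj$ projects onto the span of $\bx_t+\bx_s$. Thus $(\Id-\Pj)\bx_t=-(\Id-\Pj)\bx_s=(\bx_t-\bx_s)/2$, and
\[
|\bx_k^\top(\Id-\Pj)\X\be|\ge(\sqrt{q_t}+\sqrt{q_s})/2\qquad\text{for both }k.
\]
Both blocks of $(\Id-\Pj)\X\be$ therefore have squared norm at least $(q_t+q_s)/4$. Given the design, $2\bz^\top\be/q_t$ is then centered Gaussian with variance at least $\mu^2/\log d_{\min}$.

Finally, $F(\be)=0$ and $H(\be)=q_t$. Take $\bu=x\be$ in \eqref{eq:expand} and let $x\to0$ from either side. This shows that the oracle can minimize $Q$ only if $2|\bz^\top\be|/q_t\le\lambda_0$, which gives the stated bound.
\end{proof}

With the sizes of Remark 3, this model is also a counterexample to the original Theorem 2, whose conclusion concerns only the target coefficients. Take the true coefficients as initial estimators, with $\lambda_0\asymp\bar\mu$ and $\lambda_1$ a fixed multiple of $\tau$ that is at least $C\tau$. Then \eqref{eq:init} holds, Condition \ref{c3} holds for large $D$, and the weights are ideal. Suppose that a minimizer $\hat\bet_{\rm ora}+\bu$ has the same target part as the oracle. Then $H(\bu)=0$, so on $\mathcal E$ inequality \eqref{eq:final} shows that the oracle itself minimizes $Q$. By Remark 3, this has probability tending to zero.

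\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society}, 6:170--176.

\bibitem[Bastani(2021)]{bastani}
Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. \emph{Management Science}, 67:2964--2984.

\bibitem[Belloni and Chernozhukov(2013)]{belloni}
Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. \emph{Bernoulli}, 19:521--547.

\bibitem[Bickel et~al.(2009)]{bickel}
Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{The Annals of Statistics}, 37:1705--1732.

\bibitem[Burke(1991)]{burke}
Burke, J. V. (1991). An exact penalization viewpoint of constrained optimization. \emph{SIAM Journal on Control and Optimization}, 29:968--998.

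\bibitem[Fan and Li(2001)]{fanli}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96:1348--1360.

\bibitem[Fan et~al.(2014)]{fxz}
Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{The Annals of Statistics}, 42:819--849.

\bibitem[He et~al.(2024)]{he}
He, Z., Sun, Y., Liu, J., and Li, R. (2024). AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. arXiv:2403.13565.

\bibitem[Jiang et~al.(2025)]{jiang}
Jiang, J., Jiang, X., and Jin, H. (2025). Cross-semantic transfer learning for high-dimensional linear regression. arXiv:2512.21689.

\bibitem[Ke et~al.(2015)]{ke}
Ke, Z. T., Fan, J., and Wu, Y. (2015). Homogeneity pursuit. \emph{Journal of the American Statistical Association}, 110:175--194.

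\bibitem[Li et~al.(2022)]{li}
Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society, Series B}, 84:149--173.

\bibitem[Ma and Huang(2017)]{ma}
Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{Journal of the American Statistical Association}, 112:410--423.

\bibitem[Sun et~al.(2021)]{sun}
Sun, D., Toh, K.-C., and Yuan, Y. (2021). Convex clustering: Model, theoretical guarantee and efficient algorithm. \emph{Journal of Machine Learning Research}, 22(9):1--32.

\bibitem[Zheng et~al.(2026)]{zheng}
Zheng, Z., Huang, R., and Zhao, J. (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.

\bibitem[Zou and Li(2008)]{zouli}
Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{The Annals of Statistics}, 36:1509--1533.

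\end{thebibliography}

\end{document}
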